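# Sharp Rate Exponents for a Distributed Exact Penalty Method on Smooth Nonconvex Problems of Fixed Dimension over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gu, Wu, and Wu proposed a distributed exact penalty method for nonconvex problems with convex inequality constraints over time-varying networks, and showed that its limit points are stationary. Without a Łojasiewicz-type condition, the best known iteration bound for methods of this kind has order $\varepsilon^{-2}$. We prove that, in fixed dimension $d$, the same method is faster on sufficiently smooth problems. Suppose that the total cost and the constraint functions have Lipschitz derivatives of order $r-1$ and that the set constraint is semialgebraic. Under standard connectivity, coercivity, and surrogate assumptions, and with a small constant step-size, all but $O(\varepsilon^{-\kappa})$ iterations are $\varepsilon$-consensual and $\varepsilon$-stationary for the penalized problem, where $\kappa=\min\{2,\,1+(d-1)/(r-1)\}$. For $C^\infty$ data, every exponent above one is therefore valid. The dimension in $\kappa$ can be replaced by the dimension $m\le d$ of the nearly stationary set, although the constant still depends on $d$. Examples on a box show that, for this method, the exponent is sharp for all integers $r\ge2$ and $1\le m\le d$.

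## 1. Introduction

In sensor networks, mobile networks, and decentralized learning, agents must often minimize a sum of private costs while their communication links change. A method for this task should use only local computation and messages between neighbors. Since each iteration costs a round of communication, it matters how many iterations are needed.

For convex problems, Nedić and Ozdaglar [2] combined subgradient steps with averaging. Nedić and Olshevsky [3] treated time-varying directed graphs by push-sum, and Zhu and Martínez [4] handled inequality constraints by a primal-dual method.

For nonconvex problems, Di Lorenzo and Scutari [5] combined successive convex approximation (SCA) with gradient tracking. Li et al. [1] added an exact penalty for inequality constraints. Their Theorem 7 gives consensus and stationarity of limit points, but no rate. Scutari and Sun [6] obtained an $O(\varepsilon^{-2})$ bound for SCA with tracking on time-varying digraphs, and Sharma et al. [7] recently studied stochastic versions with a linearized penalty.

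The exponent 2 is optimal among dimension-free bounds for Lipschitz gradients [8, 9]. A recent preprint [10] reports that, with constraints, this barrier persists under higher-order smoothness. Gradient descent essentially attains the exponent 2 in low dimension as well, on examples whose iterates travel arbitrarily far [11], although its count is $o(\varepsilon^{-2})$ on a fixed problem [12]. The setting of [1], however, has a fixed dimension and bounded iterates.

We determine the worst-case exponent in that setting. There are two contributions.

(i) For data of smoothness order $r$, a semialgebraic set constraint, and a nearly stationary set of dimension at most $m$, we lower the exponent to
$$\kappa=\min\Big\{2,\;1+\frac{m-1}{r-1}\Big\}.\tag{1}$$
The choice $m=d$ is always allowed. The bound counts all inaccurate iterations of the infinite run, and the agents need not know $r$ or $m$.

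(ii) For integer $m$ we prove a matching lower bound for the method, up to a logarithmic factor when $r=m$.

To our knowledge, both results are new even for centralized gradient descent.

The closest works are [1, 6, 13, 14]. Our algorithm is that of [1], written with the push-sum weights of [6], and our descent estimate follows [6]. Chen et al. [13] obtain fast rates on static undirected graphs under the Kurdyka–Łojasiewicz (KL) property, and Josz [14] treats centralized gradient descent on definable functions. Where such results apply, they can be stronger for an individual problem. But $C^\infty$ functions need not be KL [15], and derivative bounds do not control KL constants.

Our main tool is instead a constrained version of Yomdin's quantitative Sard theorem [16], proved by his method of local polynomial approximation. A qualitative Sard theorem for finite selections of smooth functions appears in [17], and following a definable curve across level sets is an idea used by Kurdyka [18]. The lower bound adapts Whitney's example [19]. It concerns the present method only: algorithms that search the space globally can be faster in fixed dimension [20, 21].

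Section 2 states the problem, and Section 3 describes the parts of the algorithm. Section 4 gives the convergence results, Section 5 the worst-case examples, and Section 6 the conclusions. Proofs are in the Appendix.

## 2. Problem Statement and Preparations

### 2.1. Problem Statement

Consider
$$\min_{x\in\mathcal K}\;F(x):=\sum_{i=1}^N f_i(x)\qquad\text{s.t.}\quad g_s(x)\le0,\quad s=1,\dots,p,\tag{2}$$
where $\mathcal K\subseteq\mathbb R^d$. Only agent $i$ knows the possibly nonconvex cost $f_i$. All agents know $\mathcal K$ and the $g_s$.

For a penalty parameter $c>0$, put
$$g_0=0,\qquad P=\max_{0\le s\le p}g_s,\qquad h=cP+\iota_{\mathcal K},\qquad \Phi=F+h,$$
where $\iota_{\mathcal K}$ is zero on $\mathcal K$ and $+\infty$ elsewhere.

### 2.2. Assumptions and Definitions

At time $k$ the agents communicate over a digraph with edge set $\mathcal E[k]$ and weight matrix $A[k]=(a_{ij}[k])$.

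**Assumption 1.** (A1) For some integer $B\ge1$, the union of the graphs at times $nB,\dots,(n+1)B-1$ is strongly connected for every $n\ge0$.

(A2) For some $\vartheta\in(0,1)$, we have $a_{ij}[k]\ge\vartheta$ if $j=i$ or $(j,i)\in\mathcal E[k]$. All other weights are zero.

(A3) Each $A[k]$ is column stochastic.

**Assumption 2.** (B1) $\mathcal K$ is nonempty, closed, and convex. Each $g_s:\mathbb R^d\to\mathbb R$ is convex and $C^1$.

(B2) Each $f_i$ is $C^1$ near $\mathcal K$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal K$.

(B3) $F$ is coercive on $\mathcal K$.

Let $N_{\mathcal K}$ denote the normal cone. For $x\in\mathcal K$,
$$\partial\Phi(x)=\nabla F(x)+c\operatorname{conv}\{\nabla g_s(x):0\le s\le p,\ g_s(x)=P(x)\}+N_{\mathcal K}(x).\tag{3}$$

**Definition 3 (stationarity).** The set of *$\varepsilon$-stationary points* is
$$S_\varepsilon=\{x\in\mathcal K:\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon\}.$$

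These sets are closed. By (3), a feasible point of $S_\varepsilon$ satisfies the KKT conditions of (2) with exact complementarity and gradient residual at most $\varepsilon$. We call it an *$\varepsilon$-KKT point*.

**Definition 4 (smoothness order).** For an integer $r\ge3$, the problem is *$r$-smooth* if $\mathcal K$ is semialgebraic and $F,g_1,\dots,g_p$ have locally Lipschitz derivatives of order $r-1$ near $\mathcal K$. Every problem satisfying Assumption 2 is called *2-smooth*.

Polyhedra, balls, and the semidefinite cone are semialgebraic. Higher smoothness is required of the sum $F$, not of the individual costs.

**Definition 5 (flat dimension).** The problem has *flat dimension at most* $m\in[1,d]$ if every compact $\Omega\subseteq\mathcal K$ admits a constant $C_\Omega$ with the following property. For all $\delta\in(0,1]$, the set $S_\delta\cap\Omega$ can be covered by at most $C_\Omega\delta^{-m}$ balls of radius $\delta$.

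Every problem has flat dimension at most $d$. Proposition 9 gives a criterion for smaller values.

## 3. Development of Algorithm

We recall the three parts of the method of [1]. Agent $i$ keeps an estimate $x_i$ of the solution and an estimate $y_i$ of $\nabla F/N$.

### 3.1. Local SCA Approximation

Agent $i$ replaces $f_i$ by a surrogate $\tilde f_i(\cdot\,;x_i)$. We state the surrogate conditions in the form given in [5], on which the analysis of [1] relies. Gradients refer to the first argument.

**Assumption 6.** For all $x,z\in\mathcal K$:

(C1) $\tilde f_i(\cdot\,;x)$ is $C^1$ near $\mathcal K$ and $\tau$-strongly convex on $\mathcal K$, with $\tau>0$.

(C2) $\nabla\tilde f_i(z;\cdot)$ is $L$-Lipschitz on $\mathcal K$.

(C3) $\nabla\tilde f_i(x;x)=\nabla f_i(x)$.

After enlarging $L$ if necessary, one admissible choice is
$$\tilde f_i(z;x)=f_i(x)+\langle\nabla f_i(x),z-x\rangle+\tfrac12\|z-x\|^2.\tag{4}$$

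### 3.2. Exact Penalty Function Method

The local response is $\tilde x_i[k]=X_i(x_i[k],y_i[k])$, where
$$X_i(x,y)=\arg\min_{z\in\mathcal K}\big\{\tilde f_i(z;x)+\langle Ny-\nabla f_i(x),z-x\rangle+cP(z)\big\}.\tag{5}$$

Our bounds for $\Phi$ hold for every $c>0$. To transfer them to (2), we call the penalty *exact* in either of two cases.

(E1) All responses $\tilde x_i[k]$ are feasible. We then put $\varepsilon_0=\infty$. This is the standing convention of [1]. Under it, replacing the individual parameters $c_i$ of [1] by $c=\max_ic_i$ leaves the iterates unchanged.

(E2) $\mathcal K$ is bounded, some $x^\circ\in\mathcal K$ satisfies $g_s(x^\circ)\le-\sigma<0$ for all $s\ge1$, and
$$\varepsilon_0:=\frac{c\sigma}{\operatorname{diam}\mathcal K}-\max_{\mathcal K}\|\nabla F\|>0.$$

In both cases, a response in $S_\varepsilon$ with $\varepsilon<\varepsilon_0$ is feasible. To see this under (E2), let $x\in\mathcal K$ be infeasible and $v\in\partial\Phi(x)$. Convexity and (3) give $\langle v,x-x^\circ\rangle\ge c\sigma-\|\nabla F(x)\|\,\|x-x^\circ\|$, so $\|v\|\ge\varepsilon_0$.

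### 3.3. Consensus Update

Following [6], set $\phi_i[0]=1$ and
$$\phi_i[k+1]=\sum_ja_{ij}[k]\phi_j[k],\qquad w_{ij}[k]=\frac{a_{ij}[k]\phi_j[k]}{\phi_i[k+1]}.\tag{6}$$
Write $\omega_i[k]=\phi_i[k]/N$ and $\bar x[k]=\sum_i\omega_i[k]x_i[k]$. For doubly stochastic weights, $\phi_i[k]=1$ and $w_{ij}[k]=a_{ij}[k]$, and the algorithm below is exactly that of [1].

## 4. Algorithm and Convergence Results

**Algorithm 1.** Choose $x_i[0]\in\mathcal K$ and set $y_i[0]=\nabla f_i(x_i[0])$. At iteration $k$, each agent $i$ performs the following steps.

1. Compute $\tilde x_i[k]$ by (5), and set $z_i[k]=x_i[k]+\alpha[k](\tilde x_i[k]-x_i[k])$.
2. Update $\phi_i$ by (6), and set $x_i[k+1]=\sum_jw_{ij}[k]z_j[k]$.
3. Set $y_i[k+1]=\sum_jw_{ij}[k]y_j[k]+\big(\nabla f_i(x_i[k+1])-\nabla f_i(x_i[k])\big)/\phi_i[k+1]$.

We measure disagreement and nonstationarity together by
$$J[k]=\max_i\Big\{\|x_i[k]-\bar x[k]\|+\|\tilde x_i[k]-x_i[k]\|+\operatorname{dist}\big(0,\partial\Phi(\tilde x_i[k])\big)\Big\},$$
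and put
$$t_k=\sum_{l<k}\alpha[l],\qquad T(\varepsilon)=\sum_{k:\,J[k]>\varepsilon}\alpha[k].$$
For a constant step-size $\alpha$, the total number of iterations with $J[k]>\varepsilon$ is $T(\varepsilon)/\alpha$.

The usual analysis divides the whole decrease of the objective by the decrease in one step. The next lemma shows that nearly stationary points occupy few objective values. Slow steps can therefore account for only a small part of the whole decrease.

**Lemma 7.** *Let Assumption 2 hold, let the problem be $r$-smooth, and let $\Omega\subseteq\mathcal K$ be compact and convex. There are constants $\nu$ and $C$ such that, for every $\delta\in(0,1]$ and every ball $\mathcal B$ of radius $\delta$, the set*
$$\Phi\big(S_{\delta^{r-1}}\cap\Omega\cap\mathcal B\big)$$
*can be covered by $\nu$ intervals of length $C\delta^r$.*

*Proof.* See Appendix (2). □

No constraint qualification is needed in this lemma. We can now state the main result.

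**Theorem 8.** *Let Assumptions 1, 2, and 6 hold. There is $\bar\alpha\in(0,1]$, depending only on $N,B,\vartheta,L,\tau$, such that the following statements hold whenever*
$$\alpha[k]\in(0,1],\qquad\sum_k\alpha[k]=\infty,\qquad\alpha[k]\le\bar\alpha\ \text{ for all large }k.\tag{7}$$

*(i) The iterates are bounded, $J[k]\to0$, and every limit point of $\{\bar x[k]\}$ lies in $S_0$.*

*(ii) If the problem is $r$-smooth and has flat dimension at most $m$, then, with $\kappa$ as in (1),*
$$T(\varepsilon)\le C\varepsilon^{-\kappa}\quad(0<\varepsilon\le1),\qquad\min_{l<k}J[l]=O\big(t_k^{-1/\kappa}\big).\tag{8}$$

*(iii) If $\mathcal K$ is semialgebraic and $F,g_1,\dots,g_p$ are $C^\infty$ near $\mathcal K$, then $T(\varepsilon)=O(\varepsilon^{-1-\theta})$ for every $\theta>0$.*

*(iv) If the penalty is exact, the limit points in (i) are KKT points of (2). Moreover, each $\tilde x_i[k]$ is an $\varepsilon$-KKT point whenever $J[k]\le\varepsilon<\varepsilon_0$.*

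*If $\mathcal K$ is bounded and $\alpha[k]\le\bar\alpha$ for all $k$, then $C$ in (8) depends only on $N,B,\vartheta,L,\tau,c,d,p,r,\mathcal K,C_{\mathcal K}$, and $M$. Here $M$ bounds $\|\nabla f_i\|$ and $\|\nabla g_s\|$ on $\mathcal K$. For $r\ge3$, it also bounds the Lipschitz constants on $\mathcal K$ of the derivatives of order $r-1$ of $F$ and the $g_s$.*

*Proof.* See Appendix (3). □

The exponent can be small even when $d$ is much larger than $r$.

**Proposition 9.** *Let Assumption 2 hold, let $\mathcal K$ be a polyhedron, and let $F$ and the $g_s$ be $C^2$. Let $m\in\{1,\dots,d\}$, and count the inequalities defining $\mathcal K$ among the constraints. Suppose that every point of $S_0$ is a KKT point of (2) at which:*

*(a) the active constraint gradients are linearly independent and have positive multipliers;*

*(b) the multipliers of the $g_s$ sum to less than $c$;*

*(c) the Hessian of the Lagrangian, restricted to the tangent space of the active constraints, has nullity at most $m$.*

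*Then the flat dimension is at most $m$.*

*Proof.* See Appendix (4). □

**Remark 10.** (1) *Relation to earlier results.* The step-sizes of [1] are square summable and not summable, so they satisfy (7). Parts (i) and (iv) thus recover Theorem 7 of [1]. These two parts are essentially known from [6]; the new statements are (ii) and (iii).

(2) *Size of the gain.* We have $\kappa<2$ exactly when $r>m$. For example, $m=1$ gives $\kappa=1$, and $m=2$ with Lipschitz Hessians gives $\kappa=3/2$. Under (iii), a small constant step-size gives $\min_{l<k}J[l]=O(k^{-1+\theta})$ for every $\theta>0$, in place of $O(k^{-1/2})$. The step-sizes $\alpha[k]=(k+1)^{-\beta}$ with $0<\beta<1$ give $O(k^{-(1-\beta)/\kappa})$ under (ii).

(3) *Limitations.* The constant in (8) depends on $\mathcal K$ and may grow very quickly with $d$, so there is no conflict with dimension-free lower bounds. We do not claim a rate for the last iterate.

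## 5. Worst-Case Examples

The quadratic test problem of [1, Section 5] has polynomial data on a box, so Theorem 8(iii) applies to it. In place of simulations, we give instances on which the exponent (1) is attained.

**Theorem 11.** *Fix $N$ and integers $r\ge2$ and $1\le m\le d$. There is $a>0$ such that, for every sufficiently small $\varepsilon>0$, there are an instance of (2) on $\mathcal K=[-1,1]^d$ and a nonempty set $\mathcal X\subseteq\mathcal K$ with the following properties.*

*(i) The instance is $r$-smooth and has flat dimension at most $m$. The constants $L$, $M$, and $C_{\mathcal K}$ do not depend on $\varepsilon$.*

*(ii) Run Algorithm 1 with surrogate (4), any doubly stochastic weights, any step-sizes in $(0,1]$, and a common initial point in $\mathcal X$. Then neither $x_i[k]$ nor $\tilde x_i[k]$ is $\varepsilon$-stationary as long as*
$$t_k\le\begin{cases}a\,\varepsilon^{-\kappa},&r\ne m,\\ a\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-m},&r=m.\end{cases}$$

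*(iii) If $r>m$, the volume of $\mathcal X$ is at least $a$.*

*Proof.* See Appendix (5). □

Thus, for nonsummable step-sizes bounded by $\bar\alpha$, the worst-case order of $T(\varepsilon)$ on the box is exactly $\varepsilon^{-\kappa}$ when $r\ne m$. When $r>m$, a uniformly random common initial point is slow with probability bounded away from zero. The case $r=2$, $m=3$ shows that Lipschitz gradients alone cannot give an exponent below 2, even on a three-dimensional box.

## 6. Conclusions

We have strengthened the asymptotic theorem of [1] to a bound whose exponent is sharp for the method. In fixed dimension, with a semialgebraic set constraint, the exponent falls below 2 once the smoothness order exceeds the flat dimension. It tends to 1 as the smoothness order grows. The exact logarithmic factor at $r=m$ and the best dependence of the constant on $d$ remain open.

## Appendix

### (1) Preliminaries

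The letters $C$ and $a$ denote positive constants that may change between occurrences. In this part, they and the constants in $O(\cdot)$ depend only on $N,B,\vartheta,L,\tau$. Assumptions 1, 2, and 6 are in force, and $\alpha[k]\in(0,1]$. By convexity, all $x_i[k]$ lie in $\mathcal K$. Put
$$\Delta_i[k]=\tilde x_i[k]-x_i[k],\qquad D_k=\max_i\|\Delta_i[k]\|,\qquad e_i[k]=Ny_i[k]-\nabla F(\bar x[k]),$$
and write $\operatorname{osc}x=\max_{i,j}\|x_i-x_j\|$.

**Lemma A.1.** *We have $\omega_i[k]\ge\underline\omega:=\vartheta^{NB}/N$. Let $\rho=(1-\vartheta^{NB})^{1/(2NB)}$ and define*
$$U_0=(\operatorname{osc}x[0]+\operatorname{osc}y[0])^2,\qquad U_{k+1}=\rho U_k+\alpha[k]^2D_k^2.$$
*Then*
$$\|x_i[k]-\bar x[k]\|+\|e_i[k]\|\le C\sqrt{U_k}.\tag{A.1}$$

*Proof.* Any $NB$ consecutive times contain $N-1$ complete connectivity blocks. In each block, the set of agents reached from a given agent grows unless it already contains every agent. Hence every product of $NB$ consecutive matrices $A[k]$ has all entries at least $\vartheta^{NB}$. Since $\sum_i\phi_i[k]=N$, this gives $\phi_i[k]\ge\vartheta^{NB}$ for $k\ge NB$. For smaller $k$, use $\phi_i[k]\ge\vartheta^k$.

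The matrices $W[k]=(w_{ij}[k])$ are row stochastic, so they do not increase oscillation. The $(i,j)$ entry of $W[k+NB-1]\cdots W[k]$ is at least $\vartheta^{NB}\omega_j[k]$. This product therefore contracts oscillation by the factor $1-\vartheta^{NB}$. Consequently, $n$ consecutive matrices multiply oscillation by at most $C\rho^{2n}$.

We have $\|x_i[l+1]-x_i[l]\|\le\operatorname{osc}x[l]+\alpha[l]D_l$. Unrolling the updates gives
$$\operatorname{osc}x[k]\le C\rho^{2k}\operatorname{osc}x[0]+C\sum_{l<k}\rho^{2(k-1-l)}\alpha[l]D_l,$$
$$\operatorname{osc}y[k]\le C\rho^{2k}\operatorname{osc}y[0]+C\sum_{l<k}\rho^{2(k-1-l)}\big(\operatorname{osc}x[l]+\alpha[l]D_l\big).$$
Substitute the first bound into the second. Using $(n+1)\rho^{2n}\le C\rho^n$ and then Cauchy–Schwarz, we get
$$\operatorname{osc}x[k]+\operatorname{osc}y[k]\le C\rho^k\sqrt{U_0}+C\sum_{l<k}\rho^{k-1-l}\alpha[l]D_l\le C\sqrt{U_k}.$$
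Finally, column stochasticity gives $\sum_i\phi_i[k]y_i[k]=\sum_i\nabla f_i(x_i[k])$ by induction. Together with (B2), this proves (A.1). □

We omit $k$ where possible. Put $b_i=\nabla\tilde f_i(\tilde x_i;x_i)-\nabla f_i(x_i)$. Then
$$\langle b_i,\Delta_i\rangle\ge\tau\|\Delta_i\|^2,\qquad\|b_i\|\le2L\|\Delta_i\|.\tag{A.2}$$
The first bound follows from (C1) and (C3). For the second, add and subtract $\nabla\tilde f_i(\tilde x_i;\tilde x_i)=\nabla f_i(\tilde x_i)$. Optimality in (5) gives
$$\zeta_i:=-b_i-Ny_i\in\partial h(\tilde x_i),\qquad\zeta_i+\nabla F(\bar x)=-b_i-e_i.\tag{A.3}$$
Define
$$G_k=\sum_i\omega_i\big(h(x_i)-h(\tilde x_i)+\langle\zeta_i,\Delta_i\rangle\big)\ge0,\qquad R_k=(D_k^2+U_k+G_k)^{1/2},$$
$$V_k=F(\bar x)+\sum_i\omega_ih(x_i)+U_k\ge\Phi(\bar x).$$
Convexity of $h$ and (B2) also give
$$\Phi(x')\ge\Phi(x)+\langle v,x'-x\rangle-\tfrac{NL}2\|x'-x\|^2\qquad(x,x'\in\mathcal K,\ v\in\partial\Phi(x)).\tag{A.4}$$

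**Lemma A.2.** *For all $k$ and $j$,*
$$J[k]\le C(D_k+\sqrt{U_k})\le CR_k,\qquad|V_k-\Phi(\tilde x_j[k])|\le CR_k^2.\tag{A.5}$$
*There is $\bar\alpha\in(0,1]$, depending only on $N,B,\vartheta,L,\tau$, such that $\alpha[k]\le\bar\alpha$ implies*
$$V_{k+1}\le V_k-a\big(\alpha[k]R_k^2+U_k\big).\tag{A.6}$$

*Proof.* The vector $v_i=\nabla F(\tilde x_i)+\zeta_i$ lies in $\partial\Phi(\tilde x_i)$. By (A.1)–(A.3), $\|v_i\|\le C(D_k+\sqrt{U_k})$. This proves the bound on $J[k]$.

Since $\sum_i\omega_i(\tilde x_i-\bar x)=\sum_i\omega_i\Delta_i$, expansion at $\bar x$ gives
$$\sum_i\omega_iF(\tilde x_i)=F(\bar x)+\sum_i\omega_i\langle\nabla F(\bar x),\Delta_i\rangle+O(R_k^2).$$
By (A.3) and the definition of $G_k$,
$$V_k-\sum_i\omega_i\Phi(\tilde x_i)=G_k+U_k+\sum_i\omega_i\langle b_i+e_i,\Delta_i\rangle+O(R_k^2)=O(R_k^2).$$
Both $\|v_i\|$ and $\|\tilde x_i-\tilde x_j\|$ are $O(R_k)$. Applying (A.4) in both directions gives $|\Phi(\tilde x_i)-\Phi(\tilde x_j)|\le CR_k^2$, which completes (A.5).

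Write $\alpha=\alpha[k]$. The identity $\sum_i\omega_i[k+1]w_{ij}[k]=\omega_j[k]$ gives $\bar x[k+1]=\bar x+\alpha\sum_i\omega_i\Delta_i$. With convexity of $h$, it also gives
$$\sum_i\omega_i[k+1]h(x_i[k+1])\le\sum_i\omega_ih(z_i)\le\sum_i\omega_ih(x_i)-\alpha G_k+\alpha\sum_i\omega_i\langle\zeta_i,\Delta_i\rangle.$$
Add the descent lemma for $F$ and the recursion for $U_k$. By (A.1)–(A.3),
$$V_{k+1}-V_k\le-\alpha G_k-\alpha\tau\underline\omega D_k^2+C\alpha D_k\sqrt{U_k}+C\alpha^2D_k^2-(1-\rho)U_k.$$
The mixed term is at most $\frac12\alpha\tau\underline\omega D_k^2+C\alpha U_k$. This yields (A.6) for sufficiently small $\alpha$. □

We also use two classical facts.

**Lemma A.3 (see [22, Chapters 3, 6, and 7]).** *Let $Z_\pi\subseteq\mathbb R^n$ and $Q_\pi:Z_\pi\to\mathbb R$ be semialgebraic families of sets and functions. There is $\nu$, independent of the parameter $\pi$, such that $Q_\pi(Z_\pi)$ is a union of at most $\nu$ points and open intervals. On each of these intervals there is a $C^1$ map $u\mapsto z(u)\in Z_\pi$ with monotone coordinates and $Q_\pi(z(u))=u$.*

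Indeed, semialgebraic choice gives a section jointly in $(\pi,u)$. For fixed $\pi$, remove the boundary points of its domain and the points near which it is not $C^1$ with coordinate derivatives of constant sign. The removed sets are finite and form a semialgebraic family, so their cardinalities are uniformly bounded.

**Lemma A.4 (Whitney extension; see [23, Chapter VI, Theorem 4]).** *Let $\psi$ be smooth near a closed set $E\subseteq\mathbb R^m$, and let $\mathcal P_x$ be its Taylor polynomial of degree $r-1$ at $x$. Suppose that, for $|\beta|\le r-1$ and $x,x'\in E$,*
$$|\partial^\beta\psi(x)|\le M_0,\qquad|\partial^\beta(\psi-\mathcal P_x)(x')|\le M_0\|x-x'\|^{r-|\beta|}.$$
*Then some function on $\mathbb R^m$ agrees with $\psi$ to order $r-1$ on $E$, and all its derivatives of orders $0,\dots,r-1$ are bounded by $CM_0$ and are $CM_0$-Lipschitz. Here $C$ depends only on $m$ and $r$.*

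### (2) Proof of Lemma 7

Let $Y=S_{\delta^{r-1}}\cap\Omega\cap\mathcal B$. We may assume that $Y$ contains a point $x^0$. If $r=2$, inequality (A.4) shows that the values of $\Phi$ on $Y$ differ by at most $(2+2NL)\delta^2$, as required.

Let $r\ge3$ and put $H_s=F+cg_s$ for $0\le s\le p$. Then $\Phi=\max_sH_s$ on $\mathcal K$. Let $Q_s$ be the Taylor polynomial of $H_s$ of degree $r-1$ at $x^0$. Since $\Omega$ is convex, on $Y$ we have
$$|H_s-Q_s|\le b\delta^r,\qquad\|\nabla H_s-\nabla Q_s\|\le b\delta^{r-1}.\tag{A.7}$$
The constant $b$ depends only on $r$, $c$, and the Lipschitz constants on $\Omega$ of the derivatives of order $r-1$.

Approximation can change the active constraints, so we keep the multipliers as variables. Let $Z$ consist of the pairs $(x,\lambda)$ such that $x\in\mathcal K$, $\|x-x^0\|\le2\delta$, $\lambda$ lies in the unit simplex of $\mathbb R^{p+1}$, and
$$\operatorname{dist}\Big(-\sum_s\lambda_s\nabla Q_s(x),\,N_{\mathcal K}(x)\Big)\le(b+1)\delta^{r-1},\tag{A.8}$$
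$$\lambda_s>0\ \Longrightarrow\ Q_s(x)\ge\max_jQ_j(x)-2b\delta^r.\tag{A.9}$$
Put $Q(x,\lambda)=\sum_s\lambda_sQ_s(x)$. By (3) and (A.7), each $x\in Y$ has a multiplier $\lambda$ with
$$(x,\lambda)\in Z,\qquad|\Phi(x)-Q(x,\lambda)|\le b\delta^r.\tag{A.10}$$

The set $Z$ and the function $Q$ belong to semialgebraic families whose parameters are $x^0$, $\delta$, $b$, and the coefficients of the $Q_s$. Lemma A.3 applies with $\nu$ depending only on $\mathcal K,d,p,r$. Take one of its intervals $I$, with section $(x(u),\lambda(u))$. Differentiate $Q(x(u),\lambda(u))=u$ and use $\sum_s\lambda_s'=0$ to obtain
$$1=\Big\langle\sum_s\lambda_s\nabla Q_s(x),\,x'\Big\rangle+\sum_s\lambda_s'\Big(Q_s(x)-\max_jQ_j(x)\Big).$$

If $n\in N_{\mathcal K}(x(u))$, then $\langle n,x(\cdot)\rangle$ is maximal at $u$, so $\langle n,x'(u)\rangle=0$. If $\lambda_s(u)=0$, then $\lambda_s$ is minimal at $u$, so $\lambda_s'(u)=0$. Therefore (A.8) and (A.9) give
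$$1\le(b+1)\delta^{r-1}\|x'(u)\|+2b\delta^r\sum_s|\lambda_s'(u)|.$$
By monotonicity, each coordinate of $x$ has total variation at most $4\delta$, and each coordinate of $\lambda$ has total variation at most 1. Integrating over $I$ yields
$$|I|\le\big(4d(b+1)+2b(p+1)\big)\delta^r.$$
By (A.10), enlarging the at most $\nu$ pieces of $Q(Z)$ by $b\delta^r$ on each side covers $\Phi(Y)$. □

### (3) Proof of Theorem 8

Take $\bar\alpha$ from Lemma A.2, and choose $k_0$ such that $\alpha[k]\le\bar\alpha$ for $k\ge k_0$.

*Proof of (i).* From $k_0$ onward, $V_k$ is nonincreasing and $V_k\ge\Phi(\bar x[k])\ge F(\bar x[k])$. By coercivity, $\{\bar x[k]\}$ is bounded. Summing (A.6) gives
$$\sum_{k\ge k_0}\big(\alpha[k]R_k^2+U_k\big)\le C(V_{k_0}-\min\Phi)<\infty.\tag{A.11}$$
In particular, $U_k\to0$.

Compare the optimality conditions of (5) at two inputs. Monotonicity of $\partial h$, (B2), (C1), and (C2) give
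$$\tau\|X_i(x,y)-X_i(x',y')\|\le2L\|x-x'\|+N\|y-y'\|.$$
Hence $\Psi(x)=\max_i\|X_i(x,\nabla F(x)/N)-x\|$ is Lipschitz on $\mathcal K$. For $\Psi_k=\Psi(\bar x[k])$, we obtain
$$|\Psi_k-D_k|\le C\sqrt{U_k},\qquad|\Psi_{k+1}-\Psi_k|\le C\alpha[k]D_k.$$
It follows that $|\Psi_{k+1}^2-\Psi_k^2|\le C\alpha[k]R_k^2$. By (A.11), $\Psi_k^2$ converges. Its limit is zero, because $\sum\alpha[k]\Psi_k^2<\infty$ and $\sum\alpha[k]=\infty$.

Thus $D_k\to0$, and $J[k]\to0$ by (A.5). Together with (A.1), this shows that all iterates are bounded. Since $\partial\Phi$ has a closed graph, every limit point of $\{\bar x[k]\}$ lies in $S_0$.

*Proof of (ii).* Choose a compact convex $\Omega\subseteq\mathcal K$ containing all responses, and $C_1\ge1$ with $J[k]\le C_1R_k$. For $\eta\in(0,1]$, put
$$\mathcal I(\eta)=\{k\ge k_0:\eta/2<C_1R_k\le\eta\},\qquad\delta=\eta^{1/(r-1)}.$$
Since $r\ge2$, we have $\eta\le\delta$ and $\eta^2\le\delta^r$.

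The set $S_\eta\cap\Omega$ lies in $S_\delta\cap\Omega$, so it is covered by $C_\Omega\delta^{-m}$ balls of radius $\delta$. By Lemma 7, $\Phi(S_\eta\cap\Omega)$ is covered by $C\delta^{-m}$ intervals of length $C\delta^r$.

For $k\in\mathcal I(\eta)$ we have $\tilde x_1[k]\in S_\eta\cap\Omega$, and (A.5) gives
$$|V_k-\Phi(\tilde x_1[k])|\le C\eta^2\le C\delta^r.$$
After enlarging the intervals, we conclude that $\{V_k:k\in\mathcal I(\eta)\}$ is also covered by $C\delta^{-m}$ intervals of length $C\delta^r$.

Let $k_1<\dots<k_n$ be any indices in $\mathcal I(\eta)$ whose values $V_{k_j}$ lie in one such interval. By (A.6),
$$a\Big(\frac\eta{2C_1}\Big)^2\sum_{j<n}\alpha[k_j]\le V_{k_1}-V_{k_n}\le C\delta^r.$$
The last index contributes $\alpha[k_n]\le1\le\delta^r\eta^{-2}$. Summing over the intervals gives
$$\sum_{k\in\mathcal I(\eta)}\alpha[k]\le C\delta^{r-m}\eta^{-2}=C\eta^{-1-(m-1)/(r-1)}.$$
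By (A.11), the same sum is at most $C\eta^{-2}$. It is therefore at most $C\eta^{-\kappa}$.

If $J[k]>\varepsilon$, then $k<k_0$, or $C_1R_k>1$, or $k\in\mathcal I(2^{-j})$ for some $j\ge0$ with $2^{-j}>\varepsilon$. By (A.11), the first two cases contribute at most $k_0+C$. Hence
$$T(\varepsilon)\le k_0+C+C\sum_{j\ge0:\,2^{-j}>\varepsilon}2^{j\kappa}\le C\varepsilon^{-\kappa}.$$
If $\min_{l<k}J[l]>\varepsilon$, then $t_k\le T(\varepsilon)$. This gives the second bound in (8).

For the uniformity statement, take $k_0=0$ and $\Omega=\mathcal K$. The listed quantities bound $V_0-\min\Phi$ and the constants of Lemma 7, and no other data enter the proof.

*Proof of (iii) and (iv).* For (iii), apply (ii) with $m=d$ and $r$ so large that $(d-1)/(r-1)\le\theta$. Part (iv) follows from Section 3.2, Definition 3, part (i), and closedness of the feasible set. □

### (4) Proof of Proposition 9

Fix $x^*\in S_0$. Let $\hat g=(\hat g_s)_{s\in I}$ collect its active constraints, including those of $\mathcal K$, and let $\lambda^*$ be its multiplier. Define
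$$\Theta(x,\lambda)=\Big(\nabla F(x)+\sum_{s\in I}\lambda_s\nabla\hat g_s(x),\ \hat g(x)\Big).$$

Let $x\in S_\delta$ be near $x^*$, with $\delta$ small. By (3), there is a multiplier $\lambda$ supported on $I$ for which the first block of $\Theta(x,\lambda)$ has norm at most $\delta$. Linear independence forces $\lambda$ to be near $\lambda^*$. Its entries are therefore positive, and those belonging to the $g_s$ sum to less than $c$. The weight of $g_0$ in (3) is then positive, so $P(x)=0$ and $\hat g(x)=0$. Thus $\|\Theta(x,\lambda)\|\le\delta$.

By linear independence, the kernel of $D\Theta(x^*,\lambda^*)$ is isomorphic to the kernel of the restricted Hessian. We can therefore choose $d+|I|-m$ components of $\Theta$ with independent gradients. Complete them by $m$ linear functions to a local $C^1$ coordinate system. These coordinates show that, locally, $\{\|\Theta\|\le\delta\}$ lies within $C\delta$ of a Lipschitz image of an $m$-dimensional cube. Its projection onto the $x$-variables is covered by $C\delta^{-m}$ balls of radius $\delta$.

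For compact $\Omega$, finitely many such open neighborhoods cover $S_0\cap\Omega$. The compact sets $S_\delta\cap\Omega$ decrease to $S_0\cap\Omega$, so the same neighborhoods cover them for small $\delta$. The remaining values of $\delta$ only affect $C_\Omega$. □

### (5) Proof of Theorem 11

We build a long, gently sloping valley along a Peano-type curve. Constants in this part depend only on $r$ and $d$.

*Step 1: a lattice path.* We construct self-avoiding paths $\Gamma_n$ in $\mathbb Z^m$. Each joins the origin to the opposite vertex $q_n$ of a possibly degenerate box that contains it. Let $\Gamma_0=\{0\}$ and $\gamma_n=\lceil3^{n/r}\rceil$.

At stage $n$, choose a coordinate axis, cycling through the $m$ axes. Place three copies of the box along this axis, with gaps $\gamma_n$. The first contains $\Gamma_n$. The second contains its mirror image across the middle of the first gap, traversed backward. The third contains a translate of $\Gamma_n$. Two straight connectors of length $\gamma_n$ join these copies into $\Gamma_{n+1}$.

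By induction, each path is self-avoiding, joins opposite vertices, and is symmetric about the center of its box. The lengths satisfy $\ell_{n+1}=3\ell_n+2\gamma_n$, so $\ell_n\asymp3^n$ for $n\ge1$. Each side of the box has length at most $C\sum_{j<n}3^{(n-j)/m}3^{j/r}$. Hence, for a large constant $C_2$, the unit neighborhood of $\Gamma_n$ lies in $[-\Lambda_n/2,\Lambda_n/2]^m$, where
$$\Lambda_n=C_2\begin{cases}3^{n/\min\{r,m\}},&r\ne m,\\ n\,3^{n/m},&r=m.\end{cases}\tag{A.12}$$

We claim that the distance along the path between its lattice points satisfies
$$\operatorname{dist}_\Gamma(u,u')\le C\|u-u'\|^r.\tag{A.13}$$

First let $u'=0$ and $u\in\Gamma_{j+1}\setminus\Gamma_j$, with $j\ge1$. If $u$ is on the first connector, then $\|u\|\ge\|q_j\|\ge\gamma_{j-1}$. Otherwise $\|u\|\ge\gamma_j$. In both cases $\|u\|^r\ge3^{j-1}$, while $\operatorname{dist}_\Gamma(u,0)\le\ell_{j+1}\le C3^j$. The case $j=0$ is immediate. By symmetry, (A.13) holds whenever one point is an endpoint of the path.

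For two arbitrary distinct points, take the smallest constituent copy containing both, say a copy of $\Gamma_{j+1}$. The case $j=0$ is again immediate. For $j\ge1$ there are three possibilities.

- If both points lie on one connector, their path distance is $\|u-u'\|$.
- Suppose that one lies in a copy of $\Gamma_j$ and the other on an adjacent connector, with junction $v$. The connector is an outward normal to that copy's box, so $\|u-v\|$ and $\|u'-v\|$ are at most $\|u-u'\|$. The endpoint estimate applies.
- Otherwise, a whole connector lies between the points, or they lie on different connectors. Their distance is then at least $\gamma_j$ or $\|q_j\|$, respectively. Thus $\|u-u'\|^r\ge3^{j-1}$, while their path distance is at most $C3^j$.

This proves (A.13).

*Step 2: a smooth valley.* Round each corner of $\Gamma_n$ within distance $1/4$ by a congruent copy of one fixed smooth arc. This gives an embedded $C^\infty$ unit-speed curve $\xi:[0,\ell]\to\mathbb R^m$ with $\ell\asymp3^n$.

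Nonadjacent edges of the lattice path are at distance at least 1, and only finitely many local shapes occur. Hence there is $w\in(0,1/8)$, independent of $n$, such that each point of the tube
$$\mathcal T=\{\xi(s)+z:\ 0<s<\ell,\ z\perp\xi'(s),\ \|z\|<2w\}$$
has a unique such representation. For small enough $w$, the functions $s$ and $q=\|z\|^2$ are smooth on $\mathcal T$, their derivatives of orders $1,\dots,r$ are bounded uniformly in $n$, and
$$\langle\nabla s,\nabla q\rangle=0,\qquad\|\nabla q\|^2=4q,\qquad\tfrac12\le\|\nabla s\|\le2.\tag{A.14}$$
When $m=1$, the tube is an interval and $q=0$. Put
$$\psi=q-s,\qquad E=\{u\in\mathcal T:1\le s(u)\le\ell-1,\ q(u)\le w^2\}.$$
For some $w'>0$ independent of $n$, every ball of radius $w'$ centered in $E$ lies in $\mathcal T$.

The remainder bounds of Lemma A.4 hold for $\psi$ on $E$ with a uniform constant. For $\|u-u'\|<w'$, they follow from Taylor's theorem. For $\|u-u'\|\ge w'$, they follow from the bounds on the derivatives of positive order and from (A.13), which gives
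$$|\psi(u)-\psi(u')|\le C(1+\|u-u'\|)^r\le C\|u-u'\|^r.$$

Write $\Lambda=\Lambda_n$. The function $x\mapsto\Lambda^{-r}\psi(\Lambda x)$ satisfies the same remainder bounds on $E/\Lambda$. Its derivatives of orders $1,\dots,r-1$ are uniformly bounded there. So are its values, since $\ell\le C\Lambda^r$. Lemma A.4 provides an extension $F_0$ whose derivatives through order $r-1$ are bounded and Lipschitz, uniformly in $n$.

*Step 3: the instance.* Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$. For a small constant $a_0>0$, set
$$F(x)=a_0F_0(x')+\tfrac12\|x''\|^2,\qquad f_i=F/N,\qquad p=1,\qquad g_1\equiv-1.$$
Every $\delta$-stationary point in the box has $\|x''\|\le\delta$. The flat dimension is therefore at most $m$, with a uniform constant. This proves (i). Let
$$\mathcal X=\{x\in\mathcal K:\Lambda x'\in E,\ s(\Lambda x')\le\ell/2\}.$$
For large $n$, its volume is at least a constant multiple of $3^n\Lambda^{-m}$. By (A.12), this proves (iii).

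*Step 4: the trajectory.* With a common initial point and doubly stochastic weights, induction shows that all agents have the same iterate $x[k]$, with $y_i[k]=\nabla F(x[k])/N$. By (4) and (5), the response is the projection of $x[k]-\nabla F(x[k])$ onto the box.

Suppose that $u=\Lambda x'[k]\in E$. Since $E/\Lambda\subseteq[-1/2,1/2]^m$, the projection does not affect the first $m$ coordinates if $a_0$ is small. In the scaled coordinates, both the response and the next iterate have the form
$$u^+=u-\eta\nabla\psi(u).$$
Here $\eta=\eta_0:=a_0\Lambda^{2-r}\le a_0$ for the response, and $\eta=\alpha[k]\eta_0$ for the next iterate. For small $a_0$, the step is shorter than $w'$. Taylor's theorem and (A.14) then give
$$q(u^+)\le(1-4\eta)q(u)+C\eta^2\le w^2,\qquad s(u)\le s(u^+)\le s(u)+5\eta.$$

Start in $\mathcal X$, with $n$ large. By induction, the scaled iterates and responses remain in $E$ while $t_k\le\ell/(20\eta_0)$. At these points the first $m$ coordinates are interior, and $\|\nabla\psi\|\ge1/2$ by (A.14). Hence
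$$\operatorname{dist}(0,\partial\Phi)\ge\tfrac12a_0\Lambda^{1-r}.$$

Choose the largest $n$ for which $\frac12a_0\Lambda_n^{1-r}>\varepsilon$. The ratios $\Lambda_{n+1}/\Lambda_n$ are bounded, so $\Lambda\asymp\varepsilon^{-1/(r-1)}$. If $r\ne m$, then
$$\frac{\ell}{20\eta_0}\asymp3^n\Lambda^{r-2}\asymp\Lambda^{\min\{r,m\}+r-2}\asymp\varepsilon^{-\kappa}.$$
If $r=m$, then $3^n\asymp(\Lambda/\log\Lambda)^m$, and the same quantity has order $\varepsilon^{-2}(\log(1/\varepsilon))^{-m}$. This proves (ii). □
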